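\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VLV}{\mathbf{V}\mathbf{L}\mathbf{V}^\top}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof :} }

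\begin{document}

\title{Sharp Spectral Conditions for Global Concurrent Synchronization
in Directed Diffusive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an undirected diffusive network, one Laplacian eigenvalue decides how
unstable the elements may be and still synchronize globally. We determine
what replaces it in directed networks with constant nonnegative scalar
weights. The $n$ elements have dimension $d$ and form input-equivalent
groups, and the symmetric parts of their Jacobians are bounded above by
$\mu$. Let $\lambda_1,\dots,\lambda_p$ be the Laplacian eigenvalues
transverse to the synchronization subspace, assumed nonzero, and let
$H=\sum_k 1/\re\lambda_k$. We prove global exponential concurrent
synchronization when $2p\mu H<1$. If there is one group, or if $d=1$, the
factor $2p$ can be replaced by a constant multiple of $\min(d,\ln n)$. For
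each fixed $d$ and every list of lower bounds on the $\re\lambda_k$, these
conditions are the best possible up to constant factors. In particular, a
network can have the Laplacian spectrum of the complete graph and still
need a gain larger by a factor of order $n$ for global than for local
synchronization. We also show that the smallest ratio of edge expansion to
spectral gap of a doubly stochastic $n\times n$ matrix is of order $1/n$,
which closes a gap left by Mehta and Schulman.
\end{abstract}

\section{Introduction}

Most networks in which synchronization matters are directed. The ability of
such a network to synchronize is nevertheless usually read from the
eigenvalues of its Laplacian matrix $\bL$. For identical elements near
synchrony, this is justified by the master stability
function~\cite{PecCar}, and it leads to calling a network \emph{optimal}
when its nonzero eigenvalues are all equal~\cite{NisMot}. The effects of
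non-normality and of Jordan blocks on this picture are discussed
in~\cite{Muolo,Dieci}. This paper asks what the eigenvalues guarantee for
\emph{arbitrary} initial conditions, including when several groups with
different dynamics are to synchronize concurrently.

Our starting point is the work of Pham and Slotine~\cite{PhaSlo}, built on
contraction theory~\cite{LohSlo,WanSlo}. Let the rows of $\bV$ be an
orthonormal basis of the directions orthogonal to the synchronization
subspace, and let $\mu$ bound the symmetric parts of the Jacobians of the
elements. They obtain global exponential synchronization when
\begin{equation}\label{eq:test}
\mu<\lambda_{\min}(\VLV),
\end{equation}
where $\lambda_{\min}$ is the smallest eigenvalue of the symmetric part. For
one group on an undirected graph, the right-hand side is the algebraic
connectivity. On a directed graph it can be negative, and they leave open
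the problem of finding a simple condition which makes it positive.

Weighting the nodes helps. Wu showed that identical elements synchronize
under strong enough coupling whenever the graph has a directed spanning
tree, and gave thresholds involving the left null vector of $\bL$ or a
semidefinite program~\cite{Wu1,Wu2,Wu3}. Conditions for several groups are
given in~\cite{LuLiuChe,Aminzare}. These thresholds use more than the
spectrum. To our knowledge, the best threshold which the spectrum does
guarantee has not been determined.

We address the problem of~\cite{PhaSlo} by replacing positive definiteness
with a condition on the eigenvalues $\lambda_1,\dots,\lambda_p$ of $\VLV$
itself. The relevant quantity is the harmonic sum $H=\sum_k1/\re\lambda_k$.
For $n$ elements of dimension $d$, with constant diffusive connections of
nonnegative scalar weights, we prove the following.
\begin{itemize}
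\item Input-equivalent groups synchronize concurrently, globally and
  exponentially, if $2p\mu H<1$ (theorem~\ref{th:conc}).
\item For one group, $\mu H<c/\min(d,\ln n)$ is enough, with $c$ an absolute
  constant. For scalar elements, $\mu H<1/42$ is enough for any number of
  groups (theorem~\ref{th:ident}).
\item For each fixed $d$, no condition which only bounds the $\re\lambda_k$
  from below improves on these by more than a constant factor. This holds
  for \emph{every} list of bounds (theorems~\ref{th:low1}
  and~\ref{th:low2}, corollary~\ref{cor:all}).
\end{itemize}
Thus, compared with an undirected network having the same smallest
$\re\lambda_k$, the gain needed in the worst case is larger by a factor of
order $n$ for identical elements of fixed dimension. For concurrent
synchronization of elements of dimension at least two, the factor is of
order $n^2$.

The closest quantitative results we know concern cuts. Mehta and
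Schulman~\cite{MehSch} showed that the least ratio of edge expansion to
spectral gap of a doubly stochastic matrix lies between $1/(35n)$ and
$1/\sqrt n$, and Mehta~\cite{Mehta} proposed matrices conjectured to reach
the order $1/n$. We prove that this is the true order, with an example on
which test~(\ref{eq:test}) loses a factor of order $n^2$
(theorem~\ref{th:bal}).

Section 2 introduces the model and two linear tools. Section 3 proves the
sufficient conditions, and section 4 constructs networks which show that
they are sharp. Section 5 discusses optimal and balanced networks.

\section{Basic Tools}

\subsection{Networks and transverse eigenvalues}\label{sec:model}

Divide $\{1,\dots,n\}$ into groups $S_1,\dots,S_q$, with $p=n-q\ge1$, and
consider
\begin{equation}\label{eq:net}
\dot\bx_i=\bff_a(\bx_i,t)+\sum_jK_{ij}(\bx_j-\bx_i),
\qquad i\in S_a,\quad \bx_i\in\mathbb R^d .
\end{equation}
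The weights $K_{ij}\ge0$ are constant scalars. We say that $i$
\emph{receives} from $j$ with weight $K_{ij}$. The Laplacian is
$(\bL\bv)_i=\sum_jK_{ij}(v_i-v_j)$, so self-connections have no effect. Two
assumptions are made throughout.
\begin{itemize}
\item \emph{Input-equivalence.} For $a\ne b$, the sum $\sum_{j\in S_b}K_{ij}$
  is the same for all $i\in S_a$. This is automatic for one group.
\item \emph{Upper-bounded Jacobians.} Each $\bff_a$ and its Jacobian are
  continuous, and the symmetric part of $\partial\bff_a/\partial\bx$ is at
  most $\mu\bI$ everywhere. Equivalently,
  \begin{equation}\label{eq:osl}
  (\bx-\by)^\top(\bff_a(\bx,t)-\bff_a(\by,t))\le\mu|\bx-\by|^2 .
  \end{equation}
\end{itemize}
By~(\ref{eq:osl}), solutions exist for all positive times. Let
$\sM\subset\mathbb R^n$ consist of the vectors which are constant on each
group. Input-equivalence gives $\bL\sM\subset\sM$, so the concurrently
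synchronized states form a flow-invariant subspace. We measure the distance
to it by
\[
r(t)=\max_a\ \min_{\by\in\mathbb R^d}\ \max_{i\in S_a}|\bx_i(t)-\by| ,
\]
and say that the network \emph{synchronizes globally} if $r(t)\to0$ for all
initial conditions.

Let the rows of the $p\times n$ matrix $\bV$ be an orthonormal basis of
$\sM^\perp$. Then $\VLV$ represents the map induced by $\bL$ on
$\mathbb R^n/\sM$. Its eigenvalues $\lambda_1,\dots,\lambda_p$, ordered by
increasing real part, are the \emph{transverse eigenvalues}. They are
eigenvalues of $\bL$, so by Gershgorin's theorem each is zero or has
positive real part. Put $g=\re\lambda_1$. The linear elements
$\bff_a=\mu\bx$ synchronize globally only if $\mu<g$. We therefore assume
$g>0$, and define
\[
H_0=\tr(\VLV)^{-1}=\sum_{k=1}^p\frac1{\lambda_k},\qquad
H=\sum_{k=1}^p\frac1{\re\lambda_k}.
\]
Note that $0<H_0\le H$ and $1/g\le H\le p/g$.

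\medskip\noindent\textbf{Remark :} The assumption $g>0$ is a connectivity
condition. Call \emph{source} a strongly connected component which receives
nothing from outside. The multiplicity of the eigenvalue $0$ of a Laplacian
is its number of sources, and $\bL|_\sM$ is the Laplacian of the network of
groups. Each source of the full network projects onto a source of the
network of groups, and all of the latter arise in this way. Hence $g>0$ if
and only if no group meets two different sources.

\subsection{Cuts and commute times}

Assume in this subsection that the network is strongly connected. Let
$\pi$ be the positive left null vector of $\bL$, with $\sum_i\pi_i=1$. Write
$\pi(B)=\sum_{i\in B}\pi_i$ and
$\langle\bu,\bv\rangle=\sum_i\pi_iu_iv_i$, and set
\[
\sE(\bv)=\langle\bv,\bL\bv\rangle=\tfrac12\sum_{i,j}\pi_iK_{ij}(v_i-v_j)^2,
\qquad Q(B)=\sum_{i\in B,\ j\notin B}\pi_iK_{ij}.
\]
The flow $\pi_iK_{ij}$ is conserved at every node, so $Q(B)=Q(B^c)$.

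For $i\ne j$, let $\bb^{ij}=\be_i/\pi_i-\be_j/\pi_j$, so that
$\langle\bb^{ij},\bv\rangle=v_i-v_j$. Let $\bG=(\bL+\one\pi^\top)^{-1}$. The
vector $\bh=\bG\bb^{ij}$ solves $\bL\bh=\bb^{ij}$, and $c_{ij}=h_i-h_j$ is
the commute time between $i$ and $j$ of the Markov chain with rates
$K_{ij}$. Finally, let $w_{ij}=\pi_i\pi_j/\pi(S_a)$ if $i$ and $j$ lie in
the same group $S_a$, and $w_{ij}=0$ otherwise.

\begin{lemma}\label{lem:cut}
In a strongly connected network,
\begin{enumerate}
\item[(i)] $c_{ij}\,Q(B)\ge1$ whenever $i\in B$ and $j\notin B$,
\item[(ii)] $(v_i-v_j)^2\le\nu\,c_{ij}\,\sE(\bv)$ whenever $\bv$ takes at
  most $\nu+1$ values,
\item[(iii)] $\sum_{i<j}w_{ij}c_{ij}=H_0$.
\end{enumerate}
\end{lemma}

Part (i) is a standard bound, and for one group (iii) is the classical
eigentime identity for Kemeny's constant~\cite{AldFil}.

\medskip\pf (i) By the maximum principle, $\bh$ is largest at $i$ and
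smallest at $j$. Add a constant so that $0\le h_l\le c_{ij}$ for all $l$.
Conservation of the flow gives
\[
1=\sum_{l\in B}\pi_l(\bL\bh)_l
=\sum_{l\in B,\ l'\notin B}\left(\pi_{l'}K_{l'l}\,h_l-\pi_lK_{ll'}\,h_{l'}\right)
\le c_{ij}\,Q(B).
\]

(ii) Suppose $v_i>v_j$. The values of $\bv$ divide $[v_j,v_i]$ into at most
$\nu$ intervals, of lengths $\delta_s$. Let $B_s$ be the set of nodes whose
value is at least the upper end of interval $s$. It contains $i$ but not
$j$. Each $(v_l-v_{l'})^2$ is at least the sum of the $\delta_s^2$ over the
sets $B_s$ which separate $l$ from $l'$. By (i) and the Cauchy-Schwarz
inequality,
\[
\sE(\bv)\ge\sum_sQ(B_s)\delta_s^2\ge\frac{(v_i-v_j)^2}{\nu\,c_{ij}} .
\]

(iii) Let $\bPi$ subtract from a vector its $\pi$-weighted mean on each
group. This is the projection with kernel $\sM$ which is orthogonal for
$\langle\cdot,\cdot\rangle$, and
\begin{equation}\label{eq:var}
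\langle\bPi\bu,\bv\rangle=\sum_{i<j}w_{ij}(u_i-u_j)(v_i-v_j).
\end{equation}
Thus $\bPi=\sum_{i<j}w_{ij}\bb^{ij}\langle\bb^{ij},\cdot\rangle$, and
$\tr(\bG\bPi)=\sum_{i<j}w_{ij}c_{ij}$. Since $\bG$ preserves $\sM$, this
trace is that of the map induced by $\bG$ on $\mathbb R^n/\sM$. As
$\one\in\sM$, that map is the inverse of the one induced by $\bL$.\ $\Box$

\subsection{Linear consensus}

The matrices $e^{-t\bL}$, $t\ge0$, are stochastic. The next lemma bounds the
time after which their rows overlap, using the eigenvalues alone. Bounding a
Markov semigroup by interpolation at its eigenvalues is the method of Szehr,
Reeb and Wolf~\cite{SzeReeWol}. We apply it separately to each scale of the
spectrum, which avoids any logarithmic loss.

\begin{lemma}\label{lem:mix}
Let $T=12H$ and $\bP=e^{-T\bL}$. If $i$ and $i'$ are in the same group, then
$\sum_l\min(P_{il},P_{i'l})\ge1/2$.
\end{lemma}

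\pf For $j\ge0$, let class $j$ consist of the $n_j$ transverse eigenvalues
with $2^jg\le\re\lambda<2^{j+1}g$. Empty classes are ignored. Put
$\tau_j=2^{-j}(\ln4)/g$ and $m_j=3n_j+j$. The numbers $z_1,\dots,z_{n_j}$ of
the form $e^{-\tau_j\lambda}$, with $\lambda$ in class $j$, have modulus at
most $1/4$.

Let $R_j(z)$ be the remainder of $z^{m_j}$ on division by $\prod_l(z-z_l)$.
In Newton's interpolation formula for $R_j$, the coefficient of
$(z-z_1)\cdots(z-z_l)$ is the sum of the $\binom{m_j}{l}$ monomials of
degree $m_j-l$ in $z_1,\dots,z_{l+1}$. The moduli of the coefficients of
$R_j$ therefore sum to at most
\[
\sum_{l<n_j}\binom{m_j}{l}4^{\,l-m_j}\Big(\frac54\Big)^l
\le5^{\,n_j-1}2^{-m_j}\le2^{-j-3}.
\]

Give $\mathbb C^n$ the maximum norm, and give its quotient by the complex
span of $\sM$ the quotient norm. Each $e^{-t\bL}$ has norm at most $1$ on
the quotient. The entire function
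\[
s\mapsto\prod_j\left(e^{-m_j\tau_js}-R_j(e^{-\tau_js})\right)
\]
vanishes at the transverse eigenvalues, counted with multiplicity. By the
Cayley-Hamilton theorem, it annihilates the map induced by $\bL$. Expanding
the product, we find that for $T_0=\sum_jm_j\tau_j$ the norm of
$e^{-T_0\bL}$ on the quotient is at most
\[
\prod_j(1+2^{-j-3})-1\le e^{1/4}-1<\tfrac12 .
\]
Moreover $\sum_jn_j2^{-j}/g\le2H$ and $\sum_jj2^{-j}/g\le2H$, so
$T_0\le8H\ln4<T$. Hence $\bP$ has norm at most $1/2$ on the quotient.

The indicator of a set $B$ has quotient norm at most $1/2$. It follows that
$\sum_{l\in B}(P_{il}-P_{i'l})\le1/2$. Take
$B=\{l:P_{il}>P_{i'l}\}$.\ $\Box$

\section{Main discussion}

\subsection{Groups with different dynamics}

\begin{theorem}\label{th:conc}
Consider a network as in section~\ref{sec:model}, and let
$\nu=\min(n-1,2p)$. If
\begin{equation}\label{eq:cond}
\nu\,\mu\,\tr(\VLV)^{-1}<1,
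\end{equation}
then all trajectories converge exponentially to the concurrently
synchronized subspace, at any rate below $1/(\nu H_0)-\mu$. For $\mu\ge0$,
condition~(\ref{eq:cond}) holds in particular if $2p\mu H<1$.
\end{theorem}

\pf Suppose first that the network is strongly connected. Take any
$\bv\in\mathbb R^n$, and let $\bu=\bPi\bv$. The vector $\bu$ vanishes on
groups with one element, and the other groups contain at most $2p$ nodes in
all. So $\bu$ takes at most $\nu+1$ values. By~(\ref{eq:var}) and
lemma~\ref{lem:cut},
\begin{equation}\label{eq:poincare}
\langle\bu,\bu\rangle=\sum_{i<j}w_{ij}(u_i-u_j)^2\le\nu H_0\,\sE(\bu).
\end{equation}
Since $\bL(\bv-\bu)\in\sM$, we have $\sE(\bu)=\langle\bPi\bv,\bL\bv\rangle$.
Therefore, with $\gamma=1/(\nu H_0)$,
\begin{equation}\label{eq:cert}
\sum_{i<j}w_{ij}(v_i-v_j)\big((\bL\bv)_i-(\bL\bv)_j\big)
\ \ge\ \gamma\sum_{i<j}w_{ij}(v_i-v_j)^2 .
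\end{equation}

For a general network, add $\eps/n$ to every weight. The new network is
strongly connected and input-equivalent, and its transverse eigenvalues are
the $\lambda_k+\eps$. The change adds $\eps(v_i-v_j)$ to
$(\bL\bv)_i-(\bL\bv)_j$. Hence, with the weights $w_{ij}$ of the new
network, the \emph{original} Laplacian satisfies~(\ref{eq:cert}) with
\[
\gamma=\Big(\nu\sum_k\frac1{\lambda_k+\eps}\Big)^{-1}-\eps .
\]
This tends to $1/(\nu H_0)$ as $\eps\to0$.

Now let $W=\sum_{i<j}w_{ij}|\bx_i-\bx_j|^2$, where $w_{ij}>0$ exactly for
the pairs in a common group. Applying~(\ref{eq:osl}) to each such pair, and
(\ref{eq:cert}) to each of the $d$ coordinates, gives
$\dot W\le-2(\gamma-\mu)W$.\ $\Box$

\medskip\noindent{\bf Remarks}
\begin{itemize}
\item \emph{The Lyapunov function.} Weighted variances such as $W$ are
  standard~\cite{Wu1,LuLiuChe}. The new point is the
  bound~(\ref{eq:poincare}) on their decay rate, in which $\pi$ and the
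  eigenvectors of $\bL$ do not appear.
\item \emph{Coupling through some of the variables.} Let the couplings be
  $K_{ij}\bD(\bx_j-\bx_i)$, with $\bD$ symmetric positive semi-definite.
  Suppose that the symmetric parts of the Jacobians are at most
  $\mu\bD-\beta\bI$, with $\beta>0$. Under~(\ref{eq:cond}), the same proof
  gives $\dot W\le-2\beta W$. After a rescaling of the recovery variable,
  this covers the voltage-coupled FitzHugh-Nagumo oscillators
  of~\cite{PhaSlo}.
\item \emph{Negative weights.} The sign assumption cannot be dropped. Take
  two groups of two scalar elements, with
  \[
  \bL=\begin{pmatrix}-1&2\\-2&3\end{pmatrix}\otimes
  \frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
  \qquad f_1=0,\quad f_2=-2x .
  \]
  Both transverse eigenvalues equal $1$, and $\mu=0$. Yet the differences
  within the groups obey a planar linear system with determinant $-1$,
  which is unstable.
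\end{itemize}

\subsection{Identical or scalar elements}

When all elements have the same dynamics, the factor $\nu$ can be removed,
at the price of a factor which is bounded for fixed $d$. As
section~\ref{sec:bal} will show, the variance $W$ above cannot give this.
We work instead with the radius $r$.

\begin{theorem}\label{th:ident}
Consider a network as in section~\ref{sec:model}. Every trajectory satisfies
\[
r(t)\le2\,e^{-(\gamma-\mu)t}\,r(0),\qquad t\ge0,
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $d=1$, and $\gamma=1/(42H)$,
\item[(ii)] there is one group, and $\gamma=10^{-6}/(\kappa H)$, where
  $\kappa=\min(3d,\ln n)$.
\end{enumerate}
\end{theorem}

The constants have not been optimized. The idea for (ii) is as follows. An
element which stays near the boundary of a ball containing all the states
has undergone little averaging. Its present state is then nearly determined
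by the initial state of a typical element upstream. By
lemma~\ref{lem:mix}, any two elements share much of their upstream. So the
elements near the boundary are close to one another, and the ball can be
shrunk.

\medskip\pf The substitution $\bx_i\to e^{-\mu t}\bx_i$ preserves the form of
(\ref{eq:net}) and reduces the theorem to $\mu=0$. Let $T$ and $\bP$ be as
in lemma~\ref{lem:mix}. We show that $r(t)\le r(0)$, and that
$r(T)\le e^{-\gamma T}r(0)$. Both statements apply from any initial time,
and $e^{\gamma T}\le2$, so the theorem follows. By flow-invariance and
scaling, we may assume $r(0)=1$.

\emph{Case (i).} Subtract the synchronized solution which starts at the
midpoint of each group. The difference $\bu$ satisfies $|u_l(0)|\le1$ and
$\dot\bu=-(\bL+\bD(t))\bu$, where $\bD(t)$ is diagonal and nonnegative by
the mean value theorem. The transition matrix of this equation lies between
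$0$ and $e^{-t\bL}$, entry by entry. Hence $r(t)\le1$. For $i,i'$ in the
same group, writing $u^\pm$ for positive and negative parts,
\[
u_i(T)-u_{i'}(T)\le\sum_l\left(P_{il}u_l^+(0)+P_{i'l}u_l^-(0)\right)
\le\sum_l\max(P_{il},P_{i'l})\le\tfrac32 .
\]
Thus $r(T)\le3/4<e^{-12/42}$.

\emph{Case (ii).} Call \emph{free} a solution of $\dot\by=\bff(\by,t)$.
Subtracting the free solution which starts at the center of the smallest
ball containing the $\bx_l(0)$, we may assume that
$\bff(\mathbf 0,t)=\mathbf 0$ and $|\bx_l(0)|\le1$. Put
\[
E_l(t)=\sum_{l'}K_{ll'}|\bx_{l'}(t)-\bx_l(t)|^2 .
\]
For a free solution $\by$, the vector with entries $v_l=|\bx_l-\by|^2$
satisfies
\begin{equation}\label{eq:sub}
(\dot\bv+\bL\bv)_l=2(\bx_l-\by)^\top(\bff(\bx_l,t)-\bff(\by,t))-E_l\le-E_l .
\end{equation}
Take $\by=\mathbf 0$, and use the nonnegativity of $e^{-t\bL}$. We obtain
$|\bx_l(t)|\le1$ for all $l$ and $t$, so that $r(t)\le1$, and also
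\begin{equation}\label{eq:energy}
\int_0^T\sum_l\big(e^{-(T-t)\bL}\big)_{il}\,E_l(t)\,dt\le1-|\bx_i(T)|^2 .
\end{equation}
Let $\delta=2^{-13}/\kappa$, and call $i$ \emph{outer} if
$|\bx_i(T)|^2\ge1-\delta$.

Choose a maximal subset of the points $\bx_l(0)$ with mutual distances
greater than $1/4$. By comparing volumes, its size $N$ is at most
$\min(9^d,n)$, so $\ln N\le\kappa$. Let $\by_1,\dots,\by_N$ be the free
solutions starting at these points. They stay in the unit ball. For each
node $l$, fix $j(l)$ with $|\bx_l(0)-\by_{j(l)}(0)|\le1/4$. We claim that
every outer node $i$ satisfies
\begin{equation}\label{eq:claim}
\sum_lP_{il}\,|\bx_i(T)-\by_{j(l)}(T)|^2\le\tfrac18 .
\end{equation}

To prove this, we use a smoothed maximum, as in the proofs of Nemirovski's
inequality (see~\cite{Dumbgen}). With $i$ fixed and $\beta=32\kappa$, define
\[
u^j_l(t)=|\bx_i(T)-\by_j(T)|^2-|\bx_l(t)-\by_j(t)|^2,\qquad
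F_l(t)=\frac1\beta\ln\sum_{j=1}^Ne^{\beta u^j_l(t)} .
\]
By~(\ref{eq:sub}), $\dot\bu^j+\bL\bu^j\ge0$ entry by entry. Since all points
lie in the unit ball, $|u^j_{l'}-u^j_l|\le4|\bx_{l'}-\bx_l|$.

The gradient of the function $(u^j)\mapsto\beta^{-1}\ln\sum_je^{\beta u^j}$
is a probability vector. Its second derivative in a direction $(\Delta^j)$
is at most $\beta\max_j|\Delta^j|^2$. If $(\rho_j)$ denotes the gradient at
$(u^j_l)$, Taylor's formula gives
\[
F_{l'}-F_l\le\sum_j\rho_j(u^j_{l'}-u^j_l)+8\beta|\bx_{l'}-\bx_l|^2 .
\]
Consequently
\[
(\dot{\mathbf F}+\bL\mathbf F)_l\ge\sum_j\rho_j(\dot\bu^j+\bL\bu^j)_l-8\beta E_l
\ge-8\beta E_l .
\]
Integrating and using~(\ref{eq:energy}), we get
$\sum_lP_{il}F_l(0)\le F_i(T)+8\beta\delta$. Here $8\beta\delta=1/32$, and
$F_i(T)=(\ln N)/\beta\le1/32$. On the other hand,
\[
F_l(0)\ge u^{j(l)}_l(0)\ge|\bx_i(T)-\by_{j(l)}(T)|^2-\tfrac1{16} .
\]
This proves~(\ref{eq:claim}).

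Now let $i$ and $i'$ be outer. At time $T$, for every $l$,
\[
|\bx_i-\bx_{i'}|^2\le2|\bx_i-\by_{j(l)}|^2+2|\bx_{i'}-\by_{j(l)}|^2 .
\]
Multiply by $\min(P_{il},P_{i'l})$ and sum over $l$. Lemma~\ref{lem:mix}
and~(\ref{eq:claim}) give $|\bx_i-\bx_{i'}|^2\le1$, and therefore
$2\bx_i^\top\bx_{i'}\ge1-2\delta$.

If there is no outer node, then $r(T)^2\le1-\delta$. Otherwise, let $\bz$
be the state at time $T$ of one outer node, and let $\theta=\delta/3$. Then
\[
|\bx_l(T)-\theta\bz|^2\le
\begin{cases}
1-\theta(1-2\delta)+\theta^2&\text{if $l$ is outer,}\\
1-\delta+2\theta+\theta^2&\text{otherwise.}
\end{cases}
\]
Both bounds are at most $1-\delta/4$. In all cases
$r(T)\le e^{-\delta/8}\le e^{-\gamma T}$, since
$96\cdot2^{13}<10^6$.\ $\Box$

\section{Sharpness of the conditions}

Fix any numbers $0<a_1\le\dots\le a_p$, and put
\[
A=\sum_{k=1}^p\frac1{a_k},\qquad\text{so that}\qquad
\sum_{k\ \mathrm{odd}}\frac1{a_k}\ge\frac A2 .
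\]
We construct networks with $\lambda_k\ge a_k$ for all $k$ which fail to
synchronize once the conditions of section 3 are violated by a constant
factor. Their transverse eigenvalues are real and are taken from the list.
In particular, they all equal $1$ when all the $a_k$ do.

\subsection{Identical elements}

The first network contains two sets of nodes, each almost closed to outside
input. The remaining nodes form a delay line, tuned so that the slow mode
which one would expect is absent from the spectrum.

\begin{theorem}\label{th:low1}
There is a network with one group of $n=p+1$ elements and with
$\lambda_k\ge a_k$ for all $k$, which has the following property. For every
$\mu\ge8/A$, the scalar elements $f(x)=\mu(x-x^3)$ fail to synchronize from
a nonempty open set of initial conditions.
\end{theorem}

\pf Let $m=\lceil p/2\rceil$ and $\ell_k=a_{2k-1}$ for $1\le k\le m$. Define
$\eps\in(0,\ell_1)$ and $v_1,\dots,v_{m+1}$ by
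\[
\sum_{k=1}^m\frac{\eps}{\ell_k-\eps}=1,\qquad
v_k=\sum_{j=k}^m\frac{\eps}{\ell_j-\eps}.
\]
Then $\eps<2/A$, $v_1=1$, $v_{m+1}=0$, and
\begin{equation}\label{eq:vk}
(\ell_k-\eps)v_{k+1}=(\ell_k-\eps)v_k-\eps .
\end{equation}
Take $2m$ nodes $\alpha_1,\dots,\alpha_m,\beta_2,\dots,\beta_m$ and
$o=\beta_{m+1}$, connected as follows.
\begin{itemize}
\item $\alpha_k$ receives from $\alpha_{k+1}$ with weight
  $(\ell_k-\eps)v_{k+1}/v_k$ (this is zero for $k=m$), from $\alpha_1$ with
  weight $\eps/v_k$, and from $\beta_{k+1}$ with weight $\eps$.
  By~(\ref{eq:vk}), these weights sum to $\ell_k$.
\item For $2\le k\le m$, $\beta_k$ receives from $\beta_{k+1}$ with weight
  $\ell_k$.
\item $o$ receives from $\alpha_1$ with weight $\eps$.
\end{itemize}

Write $\bL=\bL_0-\bb\,\be_{\alpha_1}^\top$, where $\bb$ lists the weights
received from $\alpha_1$, including its self-connection. If the nodes are
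ordered by $k$, then $\bL_0$ is triangular, and
\[
\det(s\bI+\bL_0)=(s+\eps)(s+\ell_1)\prod_{k=2}^m(s+\ell_k)^2 .
\]
Put $Z_k=\prod_{j<k}\frac{\ell_j-\eps}{s+\ell_j}$. By induction on $k$,
using~(\ref{eq:vk}), the row vector
$\bh^\top=\be_{\alpha_1}^\top(s\bI+\bL_0)^{-1}$ has entries
\[
h_{\alpha_k}=\frac{v_kZ_k}{s+\ell_k},\qquad
h_{\beta_k}=\frac{(1-v_k)Z_k}{s+\ell_k},\qquad
h_o=\frac{Z_{m+1}}{s+\eps}.
\]
Since $Z_k/(s+\ell_k)=(Z_k-Z_{k+1})/(s+\eps)$, the following sum telescopes:
\[
\bh^\top\bb=\sum_{k=1}^m\frac{\eps Z_k}{s+\ell_k}+\frac{\eps Z_{m+1}}{s+\eps}
=\frac\eps{s+\eps}.
\]
Therefore
\[
\det(s\bI+\bL)=(1-\bh^\top\bb)\det(s\bI+\bL_0)
=s\,(s+\ell_1)\prod_{k=2}^m(s+\ell_k)^2 .
\]
The transverse eigenvalues are $a_1,a_3,a_3,a_5,a_5,\dots,a_{2m-1}$. If $p$
is even, add a node which receives from $o$ with weight $a_p$. This adds the
eigenvalue $a_p$. In both cases $n=p+1$ and $\lambda_k\ge a_k$.

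Finally, consider the box
\[
\{\bx\in[-1,1]^n\ :\ x_{\alpha_k}\ge\tfrac12\ \text{for all }k,\quad
x_o\le-\tfrac12\}.
\]
On the face $x_{\alpha_k}=1/2$, only the connection from $\beta_{k+1}$ can
pull downward. So $\dot x_{\alpha_k}\ge3\mu/8-3\eps/2>0$ there. Similarly
$\dot x_o<0$ on the face $x_o=-1/2$. On the faces $x_l=\pm1$, the vector
field does not point outward. The box is thus forward invariant. It has
nonempty interior, and $r\ge1/2$ on it.\ $\Box$

\subsection{Groups with different dynamics}

The second network uses two parallel pathways whose contributions to $\VLV$
cancel. The elements of one pathway rotate, which undoes the cancellation at
very little cost.

\begin{theorem}\label{th:low2}
There is an input-equivalent network of at most $2p$ elements, with $p$
transverse eigenvalues $\lambda_k\ge a_k$, which has the following property.
For suitable real frequencies $\omega_a$ and every $\mu\ge36/(pA)$, the
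planar oscillators $\bff_a(x)=(\mu+\mathrm i\omega_a)x$, $x\in\mathbb C$,
fail to synchronize from almost every initial condition.
\end{theorem}

\pf The system is linear, so it is enough to find one solution which does
not synchronize. If $p\le6$, take one group made of a leader and of $p$
followers which receive from it with weights $a_k$, and take $\omega=0$.
Then $\mu\ge36a_1/p^2\ge a_1=g$, which suffices.

Let $p\ge7$. Put $m=\lceil p/2\rceil-1$, so that $m\ge3$ and $m\ge3p/8$, and
put $\ell_k=a_{2k+1}$ for $0\le k\le m$. Every group is an ordered pair of
elements. A connection between two pairs is \emph{straight} if it joins
first to first and second to second, and \emph{crossed} if it exchanges
them. Both kinds respect input-equivalence.

Take pairs $o,\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m$, and write
$\alpha_{m+1}=\beta_{m+1}=o$. The pair $o$ receives from $\alpha_1$ and from
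$\beta_1$, with weight $\ell_0/2$ each. For $1\le k\le m$, $\alpha_k$
receives from $\alpha_{k+1}$ and $\beta_k$ from $\beta_{k+1}$, with weight
$\ell_k$. The connection by which $\beta_m$ receives from $o$ is crossed,
and all the others are straight.

Use as transverse coordinates the differences $z$ within the pairs. A
crossed connection then appears with its sign reversed. The graph of $\VLV$
has exactly two cycles. Both pass through $o$, and they contribute opposite
terms to the determinant. Hence
\[
\det(s\bI+\VLV)=(s+\ell_0)\prod_{k=1}^m(s+\ell_k)^2 .
\]
If $p$ is even, add a pair which receives from $o$ with weight $a_p$. It
does not affect the others. As before, $\lambda_k\ge a_k$ for all $k$.

Put $\chi=\cos^m(\pi/m)$, where $\pi$ now has its usual meaning, and define
$\gamma\in(0,\ell_0)$ by
\begin{equation}\label{eq:gamma}
\prod_{k=0}^m\Big(1-\frac\gamma{\ell_k}\Big)=\frac{1+\chi}2 .
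\end{equation}
Give $\beta_k$ the frequency $(\ell_k-\gamma)\tan(\pi/m)$, and all other
pairs the frequency $0$. We look for differences of the form
$e^{(\mu-\gamma)t}z$, with $z$ constant and $z_o=1$. The equations of the
two pathways read
\[
z_{\alpha_{k+1}}=\Big(1-\frac\gamma{\ell_k}\Big)z_{\alpha_k},\qquad
z_{\beta_{k+1}}=\Big(1-\frac\gamma{\ell_k}\Big)
\Big(1-\mathrm i\tan\frac\pi m\Big)z_{\beta_k},
\]
where $z_{\alpha_{m+1}}$ stands for $1$ and $z_{\beta_{m+1}}$ for $-1$.
Since $(1-\mathrm i\tan(\pi/m))^m=-1/\chi$, they give
\[
z_{\alpha_1}=\prod_{k=1}^m\Big(1-\frac\gamma{\ell_k}\Big)^{-1},\qquad
z_{\beta_1}=\chi\,z_{\alpha_1}.
\]
The equation of $o$ is $1-\gamma/\ell_0=(z_{\alpha_1}+z_{\beta_1})/2$, which
is exactly~(\ref{eq:gamma}). So this solution exists.

It remains to bound $\gamma$. The function $-\theta^{-2}\ln\cos\theta$
increases on $(0,\pi/2)$, so $-\ln\cos(\pi/m)\le(9\ln2)/m^2$ for $m\ge3$.
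By~(\ref{eq:gamma}) and the inequality $(1+\chi)/2\ge\sqrt\chi$,
\[
\frac{\gamma A}2\le\sum_{k=0}^m\frac\gamma{\ell_k}\le-\frac12\ln\chi
\le\frac{9\ln2}{2m}.
\]
Thus $\gamma\le17/(pA)<\mu$, and the solution grows exponentially.\ $\Box$

\medskip\noindent\textbf{Remark :} When the $a_k$ are equal, only two
different dynamics are used. Also, the failure does not depend on linearity.
For $p\ge7$, subtract $(\mu-\gamma)|x|^2x/|z_a|^2$ from $\bff_a$ in the
pairs $o,\alpha_k,\beta_k$. This gives Andronov-Hopf oscillators which still
satisfy~(\ref{eq:osl}), and the states $(z_a,-z_a)$ of these pairs are then
at equilibrium.

\subsection{What the spectrum guarantees}

Let $\mu^*(d)$ be the supremum of the numbers $\mu$ for which global
synchronization occurs in every network of section~\ref{sec:model} which has
elements of dimension $d$ and $p$ transverse eigenvalues with
$\re\lambda_k\ge a_k$. Define $\mu_1^*(d)$ in the same way for networks with
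one group.

\begin{coro}\label{cor:all}
For every list $0<a_1\le\dots\le a_p$, with $A=\sum_k1/a_k$,
\[
\begin{array}{rcccll}
\dfrac{10^{-6}}{\min(3d,\ln(p+1))\,A}&\le&\mu_1^*(d)&\le&\dfrac8A
 &\quad\text{for all } d,\\[12pt]
\dfrac1{42A}&\le&\mu^*(1)&\le&\dfrac8A,&\\[12pt]
\dfrac1{2pA}&\le&\mu^*(d)&\le&\dfrac{36}{pA}&\quad\text{for all } d\ge2 .
\end{array}
\]
\end{coro}

\pf The lower bounds follow from theorems~\ref{th:conc} and~\ref{th:ident},
since $H\le A$. The upper bounds follow from theorems~\ref{th:low1}
and~\ref{th:low2}, where we may add coordinates with zero intrinsic
dynamics.\ $\Box$

\medskip
In the first line, the two sides differ by a constant for fixed $d$, and by
a factor of order at most $\ln n$ in general. We do not know whether this
dependence on the dimension is necessary.

\section{Examples}

\subsection{Networks with the spectrum of the complete graph}

Take all $a_k=1$ in theorem~\ref{th:low1}. The Laplacian then has the
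eigenvalues $0,1,\dots,1$. These are the eigenvalues of the complete graph
with weights $1/n$, so the network is optimal in the sense
of~\cite{NisMot}.

Along a synchronized trajectory, the transverse variational equation splits
into cascades of copies of
$\dot\bz=(\partial\bff/\partial\bx-\bI)\bz$. It is therefore exponentially
stable for every $\mu<1$. On the complete graph, the same condition gives
global synchronization by~(\ref{eq:test}). On our network, an open set of
initial conditions fails to synchronize as soon as $\mu\ge8/(n-1)$. Thus the
gain needed for global synchronization exceeds the gain sufficient for
linear stability by a factor of at least $(n-1)/8$. By
theorem~\ref{th:ident}, a factor of order $n$ is always enough for elements
of fixed dimension.

The phenomenon also occurs in unweighted networks. In the example above,
$\bP=\bI-\bL$ is stochastic with rational entries. Let $D$ be a common
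denominator, and replace each node by $D$ copies. For each $(i,j)$, select
$DP_{ij}$ copies of $j$, and let every copy of $i$ receive from them with
weight $1$. The adjacency matrix factors as $\mathbf{XY}$ with
$\mathbf{YX}=D\bP$, so the new Laplacian has the eigenvalues $0,D,\dots,D$.
The states in which all copies of a node agree follow the original dynamics
with gain $D$. The ratio between the two gains is therefore unbounded among
unweighted optimal networks, although this construction does not keep it
proportional to their size.

\subsection{Balanced networks}\label{sec:bal}

Let $\bP$ be a doubly stochastic matrix. Then $\bL=\bI-\bP$ is the Laplacian
of a balanced network, for which test~(\ref{eq:test}) applies with a
positive right-hand side whenever the graph is connected~\cite{PhaSlo}. We
take one group, so that $g$ is the spectral gap of $\bP$. The \emph{edge
expansion} of $\bP$ is
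\[
\phi=\min_{0<|B|\le n/2}\ \frac1{|B|}\sum_{i\in B,\ j\notin B}P_{ij}.
\]

\begin{theorem}\label{th:bal}
Let $n\ge2$. Every doubly stochastic $n\times n$ matrix with $g>0$ satisfies
\[
\lambda_{\min}(\VLV)\ge\frac g{(n-1)^2},\qquad\phi\ge\frac g{2(n-1)} .
\]
There is one whose eigenvalues are $1,0,\dots,0$, so that $g=1$, and for
which
\[
\lambda_{\min}(\VLV)\le\frac{24}{n^2-1},\qquad\phi\le\frac2n .
\]
\end{theorem}

\pf A balanced network with $g>0$ is strongly connected, with $\pi_i=1/n$,
and $H_0\le(n-1)/g$. The first bound is then~(\ref{eq:poincare}). For the
second, parts (i) and (iii) of lemma~\ref{lem:cut} give
$H_0\ge\pi(B)\pi(B^c)/Q(B)$. Hence $Q(B)/\pi(B)\ge1/(2H_0)$ when
$|B|\le n/2$.

For the example, let $\bR_k$, $1\le k<n$, act on the coordinates $k$ and
$k+1$ by the matrix
\[
\frac1{k+1}\begin{pmatrix}1&k\\k&1\end{pmatrix},
\]
and as the identity on the others. These are the swap probabilities which
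appear in the perfect shuffles of Angel and Holroyd~\cite{AngHol}. Set
\[
\bP=(\bR_1\bR_3\bR_5\cdots)(\bR_2\bR_4\bR_6\cdots).
\]

We first study $\bR=\bR_1\bR_2\cdots\bR_{n-1}$. If the first $k$ entries of
a vector are equal, then $\bR_k$ replaces entry $k+1$ by the mean of the
first $k+1$ entries. It preserves this mean and the first $k-1$ entries.
Applying $\bR_{k-1},\dots,\bR_1$ next therefore makes the first $k+1$
entries equal. The factors $\bR_j$ with $j>k$ do not change the first $k$
entries. So $\bR$ maps vectors whose first $k$ entries are equal to vectors
whose first $k+1$ entries are equal. Hence $\bR^{n-1}$ maps every vector to
a constant one, and $\bR$ has the eigenvalues $1,0,\dots,0$.

The matrix $\bP$ has the same eigenvalues, by the argument which shows that
Coxeter elements are conjugate~\cite{Hum}. Give $\bR_k$ the height $n-k$.
Factors with non-adjacent indices commute, so the product is determined by
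the rule that the higher of two adjacent factors stands on the left. A
factor of maximal height can be brought to the left end, and then moved to
the right end without changing the characteristic polynomial. This lowers
its height by $2$. Repeat until only two consecutive heights remain. The
result is $\bP$, or $\bP$ with its two brackets exchanged.

Now let $k=\lfloor n/2\rfloor$ and $B=\{1,\dots,k\}$. All factors other than
$\bR_k$ are symmetric and fix the indicators of $B$ and $B^c$. Therefore
$\sum_{i\in B,j\notin B}P_{ij}=k/(k+1)$, and $\phi\le1/(k+1)\le2/n$.

Finally, $P_{ij}=0$ when $|i-j|>2$. The vector $v_i=i-(n+1)/2$ is orthogonal
to $\one$ and satisfies
\[
\bv^\top\bL\bv=\tfrac12\sum_{i,j}P_{ij}(i-j)^2\le2n,\qquad
|\bv|^2=\frac{n(n^2-1)}{12}.
\]
This gives the bound on $\lambda_{\min}(\VLV)$.\ $\Box$

\medskip
The least value of $\phi/g$ therefore lies between $1/(2n-2)$ and $2/n$,
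which settles the order left undetermined in~\cite{MehSch}. The example also
separates the two methods of section 3. On this network, the decay rate of
the variance, and with it test~(\ref{eq:test}), certifies synchronization
only for $\mu$ of order $1/n^2$. For identical elements of fixed dimension,
theorem~\ref{th:ident} certifies it for $\mu$ of order $1/n$.

\end{document}
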